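# Specification search in randomized experiments: Keep every covariate you try

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin (2013) answered Freedman's statistical objections to regression adjustment but left one objection standing: an adjusted estimate may come from a specification search. This paper gives a remedy. An analyst tries covariates from an unlimited supply, choosing each in light of slightly blurred results for the earlier ones. The reported regression must include every covariate tried. Under Neyman's model, such a search is asymptotically no worse than optional stopping, and a sharp correction depends only on the adjusted and unadjusted standard errors. If the analyst sees how the estimate changes but not its level, no correction is needed and no precision is lost. These results allow nearly $n^{1/2}$ covariates, or nearly $n^{2/3}$ with equal groups and a constant effect. Beyond these exponents, a search can defeat least squares. Under coin-flip assignment, a reweighted estimator is exactly unbiased after any search that hides the level, and it attains Lin's asymptotic variance with nearly $n$ covariates.

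## 1. Introduction

Freedman (2008) objected that ordinary least squares (OLS) adjustment in experiments can lose precision, misstate precision and introduce bias. Lin (2013) showed that interactions and sandwich standard errors dispose of these problems in large samples. His theorems take the covariates as given, and he concluded that transparency and specification search are the best remaining reasons to prefer the unadjusted estimate.

The usual remedies for search are costly. A pre-analysis plan forbids learning from the data. Sample splitting lets the analyst learn from only part of them. Simultaneous inference over all subsets of $K$ covariates can require a critical value of order $\sqrt K$.

This paper studies a different remedy. A custodian (a person or a program) holds the treatment assignments and reports results with a vanishing amount of noise. The analyst may try covariates in any order, invent new ones in response to the results, and stop at will. The rule is that **the reported regression includes every covariate that was tried**. Without assuming a regression model, we show the following.

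1. If the analyst is not shown the level of the estimate, Lin's conclusions hold as though the covariates had been prespecified.
2. If the analyst is shown the level, the search acts like optional stopping of a Brownian motion. The correction does not depend on the number of specifications tried.
3. For OLS, this protection can fail beyond about $n^{1/2}$ covariates, or about $n^{2/3}$ with equal groups and a constant effect.
4. With the level hidden and coin-flip assignment, a reweighted estimator extends the protection to nearly $n$ covariates, with arbitrary treatment effects.

The main tool says that an adaptive observer cannot distinguish a blurred random assignment from a Gaussian vector.

### 1.1. Precedents

For prespecified covariates, Lei and Ding (2021) and Lu, Yang and Wang (2025) extend Lin's theory to growing $K$. Permutt (1990) and Zhao and Ding (2024) analyze particular selection rules based on balance tests. Lu and Ding (2025) show that rerandomization limits $p$-hacking over covariates balanced by the design. Hu and Yang (2026) study sign reversals produced by a search, and Berk et al. (2013) give simultaneous inference. Here the selection rule is arbitrary, and the candidates need not be known in advance.

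Noisy answers are a standard device in adaptive and selective inference [Dwork et al. (2015), Tian and Taylor (2018)]. Lemma 2 uses the max-information argument of Dwork et al. That argument gives errors of about $\sqrt K$ standard errors, so we use it only for remainder terms. Hiding the level of an estimate is a form of blind analysis [MacCoun and Perlmutter (2015)].

The Gaussian calculation in Section 3 combines familiar ideas: conditioning on adaptive linear measurements [Bolthausen (2014)] and the independent increments of increasingly efficient estimators [Hausman (1978), Scharfstein, Tsiatis and Robins (1997)]. The boundary in Theorem 3 is due to Robbins and Siegmund (1970). Section 5 uses leave-one-out adjustment [Wu and Gagnon-Bartsch (2018)], with conditional probabilities as in Besag's (1975) pseudolikelihood.

## 2. Basic framework

### 2.1. The Neyman model with covariates

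Subject $i=1,\ldots,n$ has fixed potential outcomes $a_i$ and $b_i$. We observe $Y_i=a_iT_i+b_i(1-T_i)$ and wish to estimate $\mathrm{ATE}=\bar a-\bar b$. Fix $p\in(0,1)$ and let $q=1-p$. Under *complete randomization*, a simple random sample of $np$ subjects has $T_i=1$. Under *coin-flip assignment*, the $T_i$ are independent with mean $p$. Results cover both designs unless stated otherwise.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\circ$ for the entrywise product. Put
$$d=(pq)^{-1/2},\qquad x_i=d(T_i-p),\qquad u=qa+pb.$$
Given covariates $z_1,\ldots,z_K\in\mathbb R^n$, let $P$ project onto the span of $\mathbf 1,z_1,\ldots,z_K$. The prediction errors are $a^*=a-Pa$, $b^*=b-Pb$ and $u^*=u-Pu$. Lin's asymptotic variance for these covariates can be written
$$\sigma^2=\frac{\|u^*\|^2}{npq}.$$
It never exceeds $\sigma_0^2$, its value with no covariates.

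The *usual estimator* is the coefficient on $T$ in the OLS regression of $Y$ on $T$ and the covariates. The *interacted estimator* also includes the products of $T$ with the centered covariates. All regressions have intercepts.

### 2.2. Searches

The custodian draws $\xi\sim N(0,I_n)$ once, independently of $T$, and forms the blurred assignment
$$W=x+\omega\xi.$$
The analyst is shown $\langle\mathbf 1,W\rangle$. At step $j$, she names any vector $z_j$ and is shown its blurred imbalance $\langle z_j,W\rangle$. Each choice, including the decision to stop, may depend on earlier answers and private randomness. The record of the search is its *transcript*.

We allow the analyst to know every potential outcome. Only $T$ and $\xi$ are hidden. This covers analysts who know less.

- In a **blind search**, she sees nothing more.
- In an **open search**, she is also shown $\langle u,W\rangle$ at the start.

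To first order, the error of an adjusted estimate is $d\langle u^*,x\rangle/n$. An open analyst can therefore follow every estimate, up to the blur. A blind analyst can follow the differences between estimates. Remark (iii) after Theorem 3 covers displays of actual regression output.

Some blur is needed, since the digits of one exact imbalance can encode all of $T$.

### 2.3. Assumptions for asymptotics

Consider any sequence of populations and search strategies. Fix $\eta\in(0,1/4)$ and set $\omega=n^{-\gamma}$. Every result holds for all sufficiently small $\gamma>0$, depending only on $\eta$. The blur is thus a vanishing fraction of a standard error.

**Condition 1.** The means of $a_i^2$ and $b_i^2$ are bounded, and $|a_i|,|b_i|\le1/\omega$.

**Condition 2.** For every transcript, the final covariates satisfy $\max_iP_{ii}\le\lambda$, where $\lambda=\lambda_n$.

**Condition 3.** For every transcript, the final prediction errors satisfy $|a_i^*|,|b_i^*|\le1/\omega$, and $\sigma^2$ is bounded below by a fixed positive constant.

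The custodian can enforce Condition 2. Omitting redundant covariates, it implies $K+1\le n\lambda$. When leverages are comparable, $\lambda$ is of order $K/n$. Note that $K$, $P$ and $\sigma$ are random.

## 3. Connections with sequential analysis

Suppose for a moment that $W\sim N(0,I_n)$. Given the answers so far, the component of $W$ orthogonal to all vectors tried is still standard Gaussian on that subspace. This follows by induction on the steps.

In a blind search, $u^*$ lies in that subspace. Hence $\langle u^*,W\rangle/\|u^*\|$ is standard normal and independent of the transcript. In an open search, adding a covariate acts like recruiting more subjects.

**Lemma 1.** *Let $W\sim N(0,I_n)$, and consider an open search with $u^*\ne0$. There is a standard Brownian motion $Z$ such that*
$$\frac{\langle u^*,W\rangle}{\|u^*\|}=\frac{Z(\mathcal I)}{\sqrt{\mathcal I}},\qquad \mathcal I=\sigma_0^2/\sigma^2\ge1.$$
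*The same $Z$ works at every stage of the search.*

*Proof.* Let $u_j^*$ be the prediction error after $j$ covariates, scaled so that $\|u_0^*\|=1$. Residualize $z_j$ on the earlier covariates and normalize it. The result can be written
$$\rho\,u_{j-1}^*/\|u_{j-1}^*\|+\sqrt{1-\rho^2}\,v,$$
where $v$ is a unit vector orthogonal to all vectors tried so far, including $u$. Then $\|u_j^*\|^2=(1-\rho^2)\|u_{j-1}^*\|^2$ and
$$\frac{\langle u_j^*,W\rangle}{\|u_j^*\|^2}-\frac{\langle u_{j-1}^*,W\rangle}{\|u_{j-1}^*\|^2}=-\frac{\rho\langle v,W\rangle}{\|u_j^*\|}.$$
Given the past, this increment is centered Gaussian with variance $\|u_j^*\|^{-2}-\|u_{j-1}^*\|^{-2}$. The starting value is standard normal. Interpolate with independent Brownian bridges, and continue with an independent Brownian motion. ∎

**Example.** Let $z_0,\ldots,z_J$ be centered, orthogonal $\pm1$ vectors, and let
$$a=b=\sqrt{1-R^2}\,z_0+RJ^{-1/2}(z_1+\cdots+z_J).$$
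An analyst who inspects $z_1,\ldots,z_J$ and keeps only those with negative imbalance gets a $t$-statistic of about $R\sqrt{J/(2\pi)}\big/\sqrt{1-R^2/2}$. This grows without bound as $J$ grows. An analyst who keeps everything she tries can only choose when to stop $Z(t)/\sqrt t$ among the times $t=(1-jR^2/J)^{-1}$.

Real assignments are not Gaussian, and an analyst could try to exploit the difference. The next section determines when she can. The remaining proofs are in the Appendix.

## 4. OLS adjustment after a search

### 4.1. A Gaussian approximation for the whole search

Let $r=4$ if $p=1/2$ and $r=3$ otherwise. This is the order of the first nonzero cumulant of $x_i$ beyond its variance.

**Theorem 1.** *Let orthonormal vectors $v_1,v_2,\ldots$ be chosen sequentially, with each choice and the decision to stop based on the earlier answers $w_j=\langle v_j,W\rangle$. Under complete randomization, let them be orthogonal to $\mathbf 1$. Suppose that, uniformly over transcripts,*
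$$\max_i\sum_jv_{ji}^2=O\big(n^{-1/(r-1)-\eta}\big).$$
*Then replacing $W$ by an $N(0,(1+\omega^2)I_n)$ vector changes the law of the transcript by $O(n^{-\eta/2})$ in total variation.*

### 4.2. Blind searches

We treat two cases. In both, the final estimate $\widehat{\mathrm{ATE}}$ uses the true assignments and all covariates tried.

- **Case A.** Treatment effects are arbitrary and $\lambda\le n^{-1/2-\eta}$. Use the interacted estimator, with sandwich variance estimator $\hat v$.
- **Case B.** The treatment effect is constant and $\lambda\le n^{-1/(r-1)-\eta}$. Use the usual estimator, with conventional variance estimator $\hat v$.

**Theorem 2.** *Assume Conditions 1–3 and Case A or B. After a blind search,*
$$\sup_t\Big|\Pr\big\{\sqrt n(\widehat{\mathrm{ATE}}-\mathrm{ATE})/\sigma\le t\mid\text{transcript}\big\}-\Phi(t)\Big|\to0$$
*in probability, and*
$$n\hat v=\sigma^2+\|a^*-b^*\|^2/n+o_P(1).\tag{4.1}$$

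**Remarks.** (i) These are Lin's limits, evaluated at the covariates that the search produced. Ordinary confidence intervals are asymptotically valid, even conditionally on the search. Since $\sigma\le\sigma_0$, adjustment still does not hurt asymptotic precision.

(ii) Even with prespecified covariates, OLS can have a bias of order $K/n$ [Lei and Ding (2021)]. That bias reaches the size of the standard error at $K\asymp\sqrt n$. So Case A tolerates essentially as many searched covariates as can generally be tolerated without a search.

### 4.3. Open searches

Let $\hat v_0$ be the variance estimate with no covariates. Let $c_\alpha$ be the upper $\alpha$ quantile of $\chi_3^2$, where $\alpha\le1/2$.

**Theorem 3.** *Assume Conditions 1–3 and Case A or B. After an open search,*
$$\limsup_n\Pr\Big\{|\widehat{\mathrm{ATE}}-\mathrm{ATE}|>\sqrt{\hat v\,[c_\alpha+\log^+(\hat v_0/\hat v)]}\Big\}\le\alpha.\tag{4.2}$$
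*If the search always has $\sigma^2\ge(1-R^2)\sigma_0^2$ for a fixed $R^2<1$, then for each $c>0$,*
$$\limsup_n\Pr\big\{|\widehat{\mathrm{ATE}}-\mathrm{ATE}|>c\sqrt{\hat v}\big\}\le\Pr\Big\{\sup_{1\le t\le1/(1-R^2)}\frac{|Z(t)|}{\sqrt t}\ge c\Big\}.\tag{4.3}$$
*Neither right-hand side can be lowered.*

**Remarks.** (i) For a 95 percent interval, (4.2) replaces 1.96 by $\sqrt{7.81+\log^+(\hat v_0/\hat v)}$. If adjustment halves the variance, this is 2.92, however many covariates were tried.

(ii) The correction is substantial, and Theorem 2 shows that hiding the level of the estimate removes it.

(iii) The analyst can also be shown actual regression output. At $o(\omega^{-1/2})$ stages of her choice, let her see $\sqrt n\,\widehat{\mathrm{ATE}}$ and $n\hat v$ for the current covariates, each with an independent $N(0,\omega)$ error. If Condition 3 holds at those stages, Theorem 3 is unchanged. If she sees changes in the estimate instead of its level, ordinary intervals remain asymptotically valid.

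### 4.4. Limits

**Theorem 4.** *Let $p$ be rational. Along a sequence of sample sizes, there are populations with $a=b$ and blind searches satisfying Conditions 1–3, with*
$$\lambda=O\big(n^{-1/(r-1)+\eta}\big),$$
*for which the absolute value of the usual $t$-statistic tends to infinity in probability.*

Thus the exponents in Theorem 1 and Case B are sharp. The successful analyst uses the imbalances of main effects to predict the imbalances of their interactions. Equal groups force her to use three-way instead of two-way interactions, which explains the longer protection.

## 5. Bias and longer searches

Theorem 4 works because OLS removes only the linear part of what the analyst has learned. The custodian can remove the rest. Under coin-flip assignment and a blind search, define
$$\ell_i=\frac d\omega(P\xi)_i+\frac{d^2}{\omega^2}P_{ii}\big(T_i-\tfrac12\big),\qquad \pi_i=\frac{pe^{\ell_i}}{q+pe^{\ell_i}}.$$
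We will see that $\pi_i$ is the probability that $T_i=1$, given the transcript and all other assignments. Define leave-one-out predictions
$$f_i=\sum_{j\ne i}P_{ij}U_j,\qquad U_j=\frac qpT_jY_j+\frac pq(1-T_j)Y_j.$$
The weights in $U_j$ are Lin's "tyranny of the minority" weights. Finally, put
$$S_i=\frac{T_i(Y_i-f_i)}{\pi_i}-\frac{(1-T_i)(Y_i-f_i)}{1-\pi_i},$$
$$\widetilde{\mathrm{ATE}}=\frac1n\sum_iS_i,\qquad\tilde v=\frac1{n^2}\sum_i(S_i-\widetilde{\mathrm{ATE}})^2.$$

**Theorem 5.** *Under coin-flip assignment, for every $n$, every population and every blind search,*
$$E(\widetilde{\mathrm{ATE}}\mid\text{transcript})=\mathrm{ATE}.$$
*If Conditions 1–3 hold with $\lambda\le n^{-\eta}$, then $\widetilde{\mathrm{ATE}}$ satisfies the conditional normal approximation of Theorem 2, with the same $\sigma$, and*
$$n\tilde v=\sigma^2+\frac1n\sum_i(a_i-b_i-\mathrm{ATE})^2+o_P(1).$$

With comparable leverages, this allows $K$ of order $n^{1-\eta}$ for arbitrarily small $\eta$. With $n$ linearly independent covariates, the analyst would learn $W$ and hence $T$.

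## 6. Further remarks

The danger in a covariate search comes from discarding covariates after seeing their imbalance, and from choosing when to stop after seeing the estimate. Keeping every covariate removes the first. The second can be corrected by (4.2) or removed by blinding.

The protection depends on the custodian. It does not cover an analyst who inspects the raw assignments, or one who searches over outcomes or subgroups. Apart from the unbiasedness in Theorem 5, the results are asymptotic, and the proofs do not recommend a particular blur for a given sample size. Extending Theorem 5 to complete randomization and to open searches remains to be done.

## Appendix: Proofs

### A.1. Preliminaries

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Write $A\prec B$ if $|A|\le C\omega^{-m}B$ outside an event of negligible probability, where $m$ is an absolute constant. Since $\gamma$ is small, such factors are dominated by $n^{\eta/10}$. Constants $C,c>0$ may change from line to line.

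Complete randomization is coin-flip assignment conditioned on an event of probability at least $1/(n+1)$. We condition on the analyst's private randomness. Under complete randomization, this includes $\langle\mathbf 1,W\rangle$, which is pure noise.

Orthonormalize the vectors tried, obtaining $v_j$ and answers $w_j$. By the first paragraph of Section 3, given $T$ the successive variables $\langle v_j,\xi\rangle$ are independent standard normals. So the transcript has conditional density
$$\prod_j\phi_\omega\big(w_j-\langle v_j,x\rangle\big),\tag{A.1}$$
where $\phi_\omega$ is the $N(0,\omega^2)$ density. In a blind search, $(P\xi)_i=\sum_jv_{ji}\langle v_j,\xi\rangle$ is a martingale with conditionally Gaussian increments of total variance at most $\lambda$. Hence
$$\max_i|(P\xi)_i|\prec\sqrt\lambda.\tag{A.2}$$

**Lemma 2.** *Under Condition 2, for any vector $g$ determined by the transcript,*
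$$\langle g,x\rangle\prec\sqrt{n\lambda}\,\|g\|,\qquad\|P(g\circ x)\|\prec\sqrt{n\lambda}\,\|g\|_\infty,\qquad\|P\operatorname{diag}(x)P\|_{\rm op}\prec\lambda\sqrt n.$$

*Proof.* There are at most $k=\lfloor n\lambda\rfloor+1$ answers. Pad shorter transcripts with independent $N(0,\omega^2)$ variables. The conditional density is at most $\omega^{-k}$. Except with negligible probability, all answers lie in $[-C\sqrt n,C\sqrt n]$.

Let each transcript specify at most $e^{Ck}$ unit vectors. For a fixed such family, Hoeffding's inequality bounds the probability that some member has inner product with $x$ exceeding $\sqrt k/\omega$ in absolute value by $2(n+1)e^{Ck-ck/\omega^2}$. Integrating over transcripts multiplies this by at most $(2C\sqrt n/\omega)^k$. The result is negligible.

This gives the first bound. For the others, take a $1/4$-net of the unit sphere in the range of $P$. Apply the result to $g\circ v$ and $v\circ v'$ for net points $v,v'$, using $\|v\circ v'\|\le\sqrt\lambda$. ∎

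### A.2. Proof of Theorem 1

Let $\lambda=Cn^{-1/(r-1)-\eta}$ bound $\lambda_i=\sum_jv_{ji}^2$. Put
$$s^2=1+\omega^2,\qquad\theta_0=\sqrt\lambda/\omega^2,\qquad\Delta=\sqrt\lambda/\omega^5,\qquad\varepsilon=\sqrt n\,\Delta^{r-1}.$$
For small $\gamma$ and large $n$, we have $\Delta\le\omega^3$ and $\varepsilon\le n^{-\eta/2}\le\omega^2$.

**Step 1: The likelihood ratio.** Fix a transcript $w$ of length $k\le n\lambda$, and let $V$ have rows $v_j$. Let $L(w)$ be its true density divided by its density in the Gaussian experiment. Use
$$\phi_\omega(y)=\frac1{2\pi}\int e^{-\zeta y+\omega^2\zeta^2/2}\,dt,\qquad\zeta=w_j/s^2+\mathrm it,$$
in each factor of (A.1), and average over $x$. This gives
$$L(w)=E_t\big[e^{-z\cdot z/2}E_xe^{z\cdot x}\big],\qquad z=h+\mathrm iy,$$
where $h=V'w/s^2$, $y=V't$ and $t\sim N(0,I_k/s^2)$. The dot product is bilinear.

Let $M(z)=Ee^{zx_1}$ and $F(z)=M(z)e^{-z^2/2}$. Under complete randomization, Fourier inversion of the constraint $\sum x_i=0$ gives
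$$E_xe^{z\cdot x}=\frac{\int_{-\pi/d}^{\pi/d}\prod_iM(z_i+\mathrm i\theta)\,d\theta}{\int_{-\pi/d}^{\pi/d}M(\mathrm i\theta)^n\,d\theta}.$$
By Stirling's formula, the denominator is $\sqrt{2\pi/n}\,(1+O(1/n))$. Also $\sum z_i=0$. Thus, under either design,
$$L(w)=(1+O(1/n))\,E\Big[\prod_iF(h_i+\mathrm iy_i+\mathrm i\theta);\ |\theta|\le\pi/d\Big].\tag{A.3}$$
Here $\theta=0$ for coin flips, and $\theta\sim N(0,1/n)$ is independent of $t$ for complete randomization. Near zero,
$$\psi(z):=\log F(z)=\kappa_rz^r/r!+O(|z|^{2r-2}),$$
where $\kappa_r$ is the $r$th cumulant of $x_1$.

**Step 2: The leading term is a small martingale.** Let $H_m(h;\tau)=E(h+\mathrm i\sqrt\tau\,G)^m$, with $G$ standard normal, be the Hermite polynomials. Put
$$Q=\sum_iH_r(h_i;\lambda_i/s^2).$$
We claim that, in the Gaussian experiment,
$$EQ^2\le Cn\lambda^{r-1}\le C\varepsilon^2.\tag{A.4}$$

Set $v_j=0$ after stopping. The variables $g_j=w_j/s$ can then be taken to be independent standard normals. Let $A_j^m$ be the vector with entries $H_m(h_i;\lambda_i/s^2)$ computed from the first $j$ answers. The Hermite addition formula gives
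$$A_j^m-A_{j-1}^m=\sum_{l=1}^m\binom mlA_{j-1}^{m-l}\circ(v_j/s)^{\circ l}\,H_l(g_j;1).$$
So each $A_j^m$ is a martingale. Each $h_i$ has conditionally Gaussian increments of total variance at most $\lambda$. Doob's inequality therefore gives $E\sup_j(A_{ji}^m)^2\le C\lambda^m$. Moreover,
$$EQ^2\le C\sum_{l=1}^r\sum_jE\langle A_{j-1}^{r-l},v_j^{\circ l}\rangle^2.$$
For $l\ge2$, Cauchy–Schwarz bounds the squared inner product by $\lambda^{l-2}\sum_iv_{ji}^2(A_{j-1,i}^{r-l})^2$. Summing over $j$ and taking expectations gives at most $Cn\lambda^{r-1}$.

For $l=1$, we use the fact that a direction can be tried only once. Write $A_j=A_j^{r-1}$, and let $R_j$ be its component orthogonal to $v_1,\ldots,v_j$. Since $v_j$ is predictable,
$$E\|R_j\|^2\le E\|R_{j-1}\|^2-E\langle A_{j-1},v_j\rangle^2+E\|A_j-A_{j-1}\|^2.$$
Summing, with $A_0=0$, gives
$$\sum_jE\langle A_{j-1},v_j\rangle^2\le E\|A_{\rm final}\|^2\le Cn\lambda^{r-1}.$$
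This proves (A.4).

Call $w$ *good* if $|Q|\le1$ and $\max_i|h_i|\le\sqrt\lambda/\omega$. Its Gaussian probability of being good is $1-O(\varepsilon)$. Fix a good $w$ from now on.

**Step 3: Small frequencies.** Clip $y_i$ to $[-\Delta,\Delta]$ and $\theta$ to $[-\theta_0,\theta_0]$, obtaining $\tilde y_i$ and $\tilde\theta$. Define
$$\Psi=\sum_i\psi(h_i+\mathrm i\tilde y_i+\mathrm i\tilde\theta).$$
This is a $C\varepsilon$-Lipschitz function of the standard Gaussian variables $st$ and $\sqrt n\theta$. Clipping has negligible probability, and $y_i$ has variance $\lambda_i/s^2$. Therefore
$$E\Psi=\kappa_rQ/r!+O(\Delta^{r-2}+n\Delta^{2r-2})=O(|Q|+\varepsilon).$$
The term $\Delta^{r-2}$ accounts for the variance of $\theta$. Gaussian concentration gives
$$E|e^\Psi-1|\le C(|Q|+\varepsilon),\qquad\|e^\Psi\|_{L^m}\le C\quad(m\le5/\omega^2).\tag{A.5}$$
Where no clipping occurs, the product in (A.3) equals $e^\Psi$. It remains to show that the other regions contribute negligibly.

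**Step 4: Large $\theta$.** Suppose $\theta_0<|\theta|\le\pi/d$. Including the Gaussian densities, the integrand in (A.3) has modulus at most
$$\sqrt n\Big(\frac{s^2}{2\pi}\Big)^{k/2}e^{-\omega^2\|t\|^2/2}\prod_iF(h_i)\prod_i\frac{|M(h_i+\mathrm iy_i+\mathrm i\theta)|}{M(h_i)}.$$
The first product is at most $\exp(C\sum|h_i|^3)\le e^{n\lambda}$. Every factor of the second is at most one.

If $\|t\|^2<n\theta_0^2/8$, at least $n/2$ indices have $|y_i|\le\theta_0/2$. For these indices, $d|y_i+\theta|$ lies in $[d\theta_0/2,3\pi/2]$. The second product is then at most $e^{-cn\theta_0^2}$.

Otherwise, $e^{-\omega^2\|t\|^2/4}\le e^{-n\lambda/(32\omega^2)}$. Integrating in both cases bounds the contribution by
$$C\sqrt n\,(2/\omega)^k\exp(n\lambda-cn\lambda/\omega^2),$$
which is negligible.

**Step 5: Large $y_i$.** Suppose $|\theta|\le\theta_0$ and $J=\{i:|y_i|>\Delta\}$ is nonempty. Since $|F(h+\mathrm iy)|\le F(h)e^{y^2/2}$, the product in (A.3) has modulus at most
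$$|e^\Psi|\exp\{(1+C\omega^3)\|y_J\|^2/2\}.$$
Use Hölder's inequality with exponent $1+\omega^2/4$, together with (A.5). It suffices to show that
$$E\big[e^{\beta\|y_J\|^2};J\ne\emptyset\big],\qquad\beta=(1+\omega^2/3)/2,$$
is negligible.

Let $N_m=\max_{|J'|=m}\|y_{J'}\|$. As a function of $st$, its squared Lipschitz constant is at most $\Lambda_m=\min(m\lambda,s^{-2})$. Also
$$EN_m\le\sqrt{2m\lambda\log(2n)}\le\omega^4\Delta\sqrt m.$$
For $\nu\ge\Delta\sqrt m$, Gaussian concentration gives
$$\Pr(N_m>\nu)\le e^{-\beta_m\nu^2},\qquad\beta_m=(1-\omega^4)^2/(2\Lambda_m).$$
Because $\Lambda_m\le s^{-2}$, we have $\beta_m-\beta\ge\omega^2/(8\Lambda_m)$ for large $n$. When $|J|=m$, we have $\|y_J\|=N_m>\Delta\sqrt m$. Integrating the tail bound shows that this event contributes at most
$$\frac{\beta_m}{\beta_m-\beta}e^{-(\beta_m-\beta)m\Delta^2}\le\frac4{\omega^2}e^{-1/(8\omega^8)}.$$
The sum over $m\le n$ is negligible.

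Thus $L(w)=1+O(|Q|+\varepsilon)$ for good $w$. The total variation distance is the Gaussian expectation of $(1-L)^+$. By (A.4), it is $O(\varepsilon)$. ∎

### A.3. Proofs of Theorems 2 and 3

**Lemma 3.** *Under Conditions 1–3 and Case A or B, after either kind of search,*
$$\sqrt n(\widehat{\mathrm{ATE}}-\mathrm{ATE})/\sigma=(1+\epsilon_1)\langle u^*,x\rangle/\|u^*\|+\epsilon_2,$$
*and (4.1) holds with error $\epsilon_3$. Each $\epsilon_j\prec n^{-\eta}$.*

*Proof.* In Case A, let $X$ be an orthonormal basis for the range of $P$, with first column $\mathbf 1/\sqrt n$. Put $G=\sqrt{q/p}\,X'\operatorname{diag}(x)X$, and let $\mathbf e$ be the first coordinate vector. The treated Gram matrix is $p(I+G)$. Lemma 2 gives
$$\|G\|_{\rm op}\prec\lambda\sqrt n,\qquad\|G\mathbf e\|\prec\sqrt\lambda,\qquad\|X'(a^*\circ x)\|\prec\sqrt{n\lambda}.$$
The error of the adjusted treated mean, multiplied by $\sqrt n$, is exactly
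$$\sqrt{q/p}\;\mathbf e'(I+G)^{-1}X'(a^*\circ x).$$
This differs from $\sqrt{q/(np)}\,\langle a^*,x\rangle$ by a term $\prec\lambda\sqrt n$. The control mean similarly has leading term $-\sqrt{p/(nq)}\,\langle b^*,x\rangle$. Subtracting gives the expansion.

Treated subject $i$ receives OLS weight $\mathbf e'(I+G)^{-1}X_i/(p\sqrt n)$. Since $\|X_i\|\le\sqrt\lambda$, this equals $1/(np)$ up to a relative error $\prec\lambda\sqrt n$. The treated residual sum of squares is
$$p\|a^*\|^2+d^{-1}\langle a^*\circ a^*,x\rangle+O\big(\|X'(a^*\circ x)\|^2\big).$$
The last two terms are $\prec n\sqrt\lambda$. The same holds for controls. The sandwich estimator sums squared weights times squared residuals. Up to the stated error, $n\hat v$ is therefore
$$\frac{\|a^*\|^2}{np}+\frac{\|b^*\|^2}{nq}=\sigma^2+\frac{\|a^*-b^*\|^2}n.\tag{A.6}$$

In Case B, $a^*=b^*=u^*$. Put $N=\|x-Px\|^2$. Then $N/n-1\prec\lambda+n^{-1/2}$. The estimation error is exactly $d\langle u^*,x\rangle/N$, and
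$$\hat v=\frac{d^2}N\cdot\frac{\|u^*\|^2-\langle u^*,x\rangle^2/N}{n-K-2}.$$
Both claims follow from Lemma 2. ∎

**Proof of Theorem 2.** Append one more vector, $v=u^*/\|u^*\|$, to the search. It is orthogonal to the earlier vectors and adds $O(\omega^{-2}/n)$ to each leverage. By Theorem 1, the joint law of the transcript and $\langle v,W\rangle$ is within $o(1)$ in total variation of a law under which $\langle v,W\rangle$ is an independent $N(0,s^2)$ variable. Hence the expected total variation distance between its conditional law and $N(0,s^2)$ tends to zero.

Now $\langle v,x\rangle=\langle v,W\rangle-\omega\langle v,\xi\rangle$, and $\langle v,\xi\rangle$ is standard normal. Apply Lemma 3. ∎

**Proof of Theorem 3.** The vectors tried span the range of $P$ together with $u^*$, so Theorem 1 applies again. By Lemma 1, the pair
$$\big(\mathcal I,\ \langle u^*,W\rangle/(s\|u^*\|)\big)$$
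is within $o(1)$ in total variation of a pair $(\mathcal I,Z(\mathcal I)/\sqrt{\mathcal I})$. Conditions 1 and 3 bound $\mathcal I$.

Conditionally on $T$, Lemma 1 also applies to $\xi$. So $\omega\langle u^*,\xi\rangle/\|u^*\|=O_P(\omega)$, and we may replace $W$ by $x$. Lemma 3 now gives (4.3).

For (4.2), note that $v[c_\alpha+\log(v_0/v)]$ increases in both arguments on $0<v\le v_0$, since $c_\alpha\ge1$. The quantity (A.6) is at least $\sigma^2$ and decreases when covariates are added. Hence
$$n\hat v\,[c_\alpha+\log^+(\hat v_0/\hat v)]\ge\sigma^2(c_\alpha+\log\mathcal I)-o_P(1).$$
The left side of (4.2) is therefore at most
$$\Pr\{Z(t)^2\ge t(c_\alpha+\log t)\text{ for some }t\ge1\}.$$
On $t\ge1$, the process $t^{-1/2}e^{Z(t)^2/(2t)}$ is a positive continuous local martingale tending to zero. Its probability of reaching $e^{c_\alpha/2}$ or more is
$$E\min\{1,e^{(Z(1)^2-c_\alpha)/2}\}=\Pr(\chi_3^2>c_\alpha)=\alpha.$$

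For sharpness, use the example in Section 3. Add covariates in order, and stop when the blurred statistic first crosses the relevant boundary. Letting $n\to\infty$ and then $J\to\infty$ attains (4.3). Letting $R^2\to1$ as well approaches the bound in (4.2). ∎

**Proof of Remark (iii).** The analyst can simulate the displays by adding her own $N(0,\omega)$ errors to $\sqrt n\,\mathrm{ATE}+d\langle u^*,W\rangle/\sqrt n$ and to (A.6). In the simulated search, Lemmas 1 and 3 show that these differ from the actual quantities by $O_P(\omega)$, uniformly over the displayed stages.

Given $(T,\xi)$, couple the actual and simulated displays one at a time. A discrepancy of $C\omega$ causes a disagreement with probability $O(C\sqrt\omega)$. So all $o(\omega^{-1/2})$ displays agree with probability tending to one. Changes in the estimate can be simulated without $\langle u,W\rangle$, which gives the blind case. ∎

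### A.4. Proof of Theorem 4

Divide the subjects into blocks of size $N\asymp n^{1/(r-1)-\eta}$, with $2^r$ dividing $N$. Lay out each block as a replicated $2^r$ factorial, with $\pm1$ factors $y,\chi_1,\ldots,\chi_{r-1}$. Set $a=b=y$.

In every block, the analyst tries $\chi_1,\ldots,\chi_{r-1}$, each set to zero outside that block. Let the answers be $w_j=\langle\chi_j,W\rangle/\sqrt N$. Define a vector $g$ which equals
$$w_1\cdots w_{r-1}\;\chi_1\circ\cdots\circ\chi_{r-1}$$
on each block. Her last covariate is $y+g$. The vectors $y$ and $g$ are orthogonal to each other and to all earlier covariates, so
$$u^*=(1-\beta)y-\beta g,\qquad\beta=n/(n+\|g\|^2).$$

Under coin flips, blocks are independent. A block's contribution to $\langle g,x\rangle/\sqrt N$ is a product of $r$ centered linear forms with orthonormal coefficient vectors. It has bounded moments of every order. Since the forms are uncorrelated, its mean is their joint cumulant, $\kappa_rN^{1-r/2}$. Also $E(w_1\cdots w_{r-1})^2\to1$.

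Markov's inequality with high moments now shows that, outside an event of negligible probability,
$$\tfrac12\le\|g\|^2/n\le2,\qquad\|g\|_\infty\le\omega^{-1/2},$$
and that
$$\frac{\langle y,x\rangle}{\sqrt n}\prec1,\qquad\frac{\langle g,x\rangle}{\sqrt n}-\kappa_r\sqrt n\,N^{(1-r)/2}\prec1.$$
These statements survive conditioning on the number treated.

The leverages are $O(1/N)$, and Conditions 1–3 hold if the analyst omits the last covariate whenever the two bounds on $g$ fail. Since $\sqrt n\,N^{(1-r)/2}\asymp n^{(r-1)\eta/2}$ and $\kappa_r\ne0$, the ratio $|\langle u^*,x\rangle|/\|u^*\|$ diverges. By the exact Case B formulas in Lemma 3, the absolute $t$-statistic is at least this ratio times $\sqrt{(n-K-2)/n}$. ∎

### A.5. Proof of Theorem 5

**Unbiasedness.** The transcript determines $P$ and $PW$. By (A.1), the conditional law of $T$ is proportional to its prior law times
$$\exp\{-\|P(W-x)\|^2/(2\omega^2)\}.$$
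Let $x^{(i)}$ be $x$ with entry $i$ replaced by the midpoint of its two possible values. Given the transcript and the other assignments, the log odds of $T_i=1$ are
$$\log(p/q)+d\omega^{-2}[P(W-x^{(i)})]_i=\log(p/q)+\ell_i.$$
Thus $\pi_i$ is the stated conditional probability. With the transcript fixed, neither $\pi_i$ nor $f_i$ depends on $T_i$. Averaging $S_i$ over $T_i$ gives $a_i-b_i$.

**Approximations.** Write $S_i-(a_i-b_i)=D_ie_i$, where
$$D_i=\frac{T_i}{\pi_i}-\frac{1-T_i}{1-\pi_i},\qquad e_i=(1-\pi_i)a_i+\pi_ib_i-f_i.$$
We have $U=u+g\circ x$ for a fixed $g$ with $\|g\|_\infty\prec1$. Also $\|Pu\|_\infty\prec1$. By (A.2) and Lemma 2,
$$\|\ell\|_\infty,\ \|D-dx\|_\infty\prec\sqrt\lambda,\qquad\|f-Pu\|,\ \|e-u^*\|\prec\sqrt{n\lambda}.\tag{A.7}$$

Let $S=\sum_iD_ie_i$. Let $\nabla_i$ denote the value at $T_i=1$ minus the value at $T_i=0$, holding the transcript and the other assignments fixed. We claim that
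$$\|\nabla S-d^2u^*\|\prec\sqrt{n\lambda}.\tag{A.8}$$
The own-subject terms $\nabla_iS_i=e_i/[\pi_i(1-\pi_i)]$ form a vector within this distance of $d^2u^*$, by (A.7).

For $j\ne i$, we have $\nabla_i\ell_j=-d^2P_{ij}/\omega^2$ and $\nabla_if_j=dg_iP_{ij}$. Also $\partial S_j/\partial f_j=-D_j$, and
$$A_j:=\frac{\partial S_j}{\partial\ell_j}=-T_j\frac qpe^{-\ell_j}(a_j-f_j)-(1-T_j)\frac pqe^{\ell_j}(b_j-f_j).$$
Taylor's theorem gives
$$\nabla_iS_j=-P_{ij}\big(d^2\omega^{-2}A_j+dg_iD_j\big)+R_{ij},\qquad R_{ij}\prec P_{ij}^2(1+|f_j|).$$
The matrix $(P_{ij}^2)$ has row sums at most $\lambda$, hence operator norm at most $\lambda$. So the summed remainders form a vector of norm $\prec\lambda\sqrt n$. Restoring the terms $j=i$ in the linear part costs the same amount.

It remains to bound $\|PA\|$ and $\|PD\|$. At $\ell=0$ and $f=Pu$, the vector $A$ equals $-u^*+g'\circ x$, where $g'$ is determined by the transcript and $\|g'\|_\infty\prec1$. Because every covariate tried is kept, $Pu^*=0$. Lemma 2 and (A.7) now give $\|PA\|,\|PD\|\prec\sqrt{n\lambda}$. This proves (A.8).

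**Normality.** We use Stein's bound [Chen, Goldstein and Shao (2011), Lemma 2.4]. The Wasserstein distance between the law of a variable $\Xi$ and $N(0,1)$ is at most the supremum of $|E[\varphi'(\Xi)-\Xi\varphi(\Xi)]|$ over functions with $|\varphi'|,|\varphi''|\le2$.

Put $\Xi=S/(\sqrt n\sigma)$, and write $E'$ for expectation given the transcript. Averaging over each $T_i$ separately gives
$$E'[\Xi\varphi(\Xi)]=\frac1{\sqrt n\sigma}\sum_iE'[e_i\nabla_i\varphi(\Xi)].$$
Since $|\nabla_i\varphi(\Xi)-\varphi'(\Xi)\nabla_i\Xi|\le(\nabla_i\Xi)^2$, the conditional Wasserstein distance is at most
$$E'\left[2\Big|1-\frac{\langle e,\nabla S\rangle}{n\sigma^2}\Big|+\frac{\|e\|_\infty\|\nabla S\|^2}{n^{3/2}\sigma^3}\right].$$
By (A.7), (A.8) and $n\sigma^2=d^2\|u^*\|^2$, the bracketed quantity is $\prec\sqrt\lambda$.

The martingale argument for (A.2) shows that $Ee^{m|\ell_i|}$ is bounded for each fixed $m$. Changing one assignment moves $\ell_i$ by at most $d^2\lambda/\omega^2$. So the bracketed quantity has a polynomially bounded second moment, and the exceptional event contributes negligibly. The expected conditional Wasserstein distance therefore tends to zero, which implies the claimed normal approximation.

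**Variance estimation.** By (A.7), the vector $(S_i)$ differs from $a-b+d\,x\circ u^*$ by a vector of norm $\prec\sqrt{n\lambda}$. Expand its empirical variance, using $x_i^2=1+\kappa_3x_i$ and $\widetilde{\mathrm{ATE}}-\mathrm{ATE}=o_P(1)$. By Lemma 2, the terms linear in $x$ are $\prec\sqrt\lambda$. The remaining terms give the stated formula. ∎
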